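\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Racing with a Faulty Satnav: When Better Directions Mean a Longer Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the competitive search game of Alpern and Broom, $n\geq2$ memoryless Searchers race to a treasure. They share a satnav whose pointers are correct with probability $p$, and each chooses a fixed probability of following it. We ask whether the satnav shortens the expected time until the treasure is found. On a star with $k+1$ rays it does the opposite. At the symmetric equilibrium the expected number of rounds is strictly increasing in $p$ for $1/(k+1)<p<1$, rising from its value under blind search to $1+k/(n-1)$. Symmetric equilibria on the star remain slower than blind search for every informative public signal that rules out no ray, and for every schedule of prizes that rewards an earlier rank. When the first arrivers take all, no equilibrium under any information structure exceeds $1+k/(n-1)$, so an almost perfect satnav is asymptotically the worst information the Searchers can have. For fixed $n$ and any fixed network with unique shortest paths, we then determine all Nash equilibria to first order as $p\rightarrow1$. The expected delay does not tend to zero. On trees it has an explicit limit, exponential in the depth, and on a network with five nodes it tends to infinity.
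\end{abstract}

\section{Introduction}

We study a race in which $n\geq2$ Searchers leave a node $I$ of a network together, and those who first reach a node $H$ share a treasure there. They carry the same \textit{faulty satnav}. At each branch node it marks one arc, which begins the shortest path to $H$ with probability $p$, the \textit{reliability}, and is otherwise a random wrong arc. These pointers do not change during the race. A Searcher has no memory. He chooses a \textit{trust} $q$, and on every visit to a branch node he takes the marked arc with probability $q$ and a random other arc with probability $1-q$. Alpern and Broom (2026) solved this game on the star with $k+1$ rays. They found a unique symmetric equilibrium $\bar q$, which exceeds $p$ and approaches $p$ as $n$ grows.

Since the game has constant sum, every Searcher expects $1/n$ at that equilibrium, whatever the quality of the satnav. But there is usually someone else who cares how long the race lasts, such as the sponsor of a prize or a pilot waiting to be found. Our question is whether the satnav is of any use to that person. Does it reduce the expected time until somebody reaches $H$?

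Our main result on the star, Theorem 1, is that every improvement in the satnav, short of perfection, makes the expected search at the symmetric equilibrium strictly \textit{longer}. The Searchers would find the treasure sooner by choosing rays at random. Theorem 2 shows that the sponsor cannot beat this blind search, at a symmetric equilibrium, by offering prizes for second and later places or by broadcasting some other signal that leaves every ray possible. Theorem 3 returns to the original prize and allows arbitrary public or private information and arbitrary equilibria. The supremum of the expected number of rounds over all of these is $1+k/(n-1)$, and it is approached by the satnav as $p\rightarrow1$.

We then turn to general networks with unique shortest paths, keeping $n$ and the network fixed and letting $p\rightarrow1$. Let $d$ be the number of branch nodes on the shortest route, and let $\Lambda(p)$ be the probability that a Searcher who always obeys never arrives. Theorem 4 shows that in every Nash equilibrium, symmetric or not, pure or mixed, every Searcher has
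\[
1-q\sim\frac{n-1}{n}\cdot\frac{\Lambda(p)}{d}.
\]
As a result the expected delay stays bounded away from zero, although a lone Searcher could make it vanish (Theorem 5). Theorem 6 gives its limit on every tree. For example, on a line with ten branch nodes one blind walker needs $120$ steps on average, while the first of two competitors with an almost perfect satnav needs $4082$. On a triangle with a dead-end road of two arcs, the expected time tends to infinity (Theorem 7).

The intuition is that a race rewards only the order of arrival, so nobody pays for time that everybody loses. As errors become rarer the Searchers disobey less often, and each error holds them up for longer. The harm therefore lies in rare, long searches, and our results concern the mean search time and not the typical one.

\section{Literature Review}

The related work falls into two groups, one on search races and unreliable directions and the other on information that fails to help.

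\subsection{Literature on Competitive Search and Faulty Directions}

Races between searchers go back to Nakai (1986); see also Duvocelle et al (2021). The faulty satnav is due to Alpern (2023), who minimized the expected travel time of one Searcher on stars and trees and solved a two-person race on a line with three nodes. We use a version of his recursion for travel times on trees. Boczkowski et al (2016) study a single walker who follows permanently noisy advice on a tree. The closest work to ours is Alpern and Broom (2026). They describe how the equilibrium trust on the star varies with $n$, $k$ and $p$, and they propose extending the game to other networks. They do not consider the duration of the race. Korman and Rodeh (2018) design rewards for selfish searchers who open boxes over several rounds. Their searchers have memory, and their objective is the probability of success by a deadline.

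\subsection{Literature on Unhelpful Information}

Cohen and Shenker (2002), in work on peer-to-peer networks, and Press (2009), in work on screening, observed that sampling with replacement in proportion to the probabilities is on average no faster than uniform sampling. The reason is that $\sum_i\pi_i/x_i$ has the same value for $x=\pi$ as for uniform $x$. This identity is the starting point for Theorems 1 and 2. In our setting the sampling rule is determined by a game, it is not proportional, and the information is strictly harmful.

It is well known that information can lower welfare in games; see Morris and Shin (2002) and, for route guidance in congested traffic, Acemoglu et al (2018). Our Searchers cause each other no congestion on the road. Nakajima (2026) studies a single round of search in which pooling clues can reduce the probability of discovery, because the searchers crowd into the same boxes. In his main example the symmetric equilibrium with an equally split prize does worse than following private clues, but better than independent blind guessing.

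The limit game in Section 4 is the lottery contest of Tullock (1980). To locate its equilibria we add up the players' incentive constraints, a device familiar from the socially concave games of Even-Dar et al (2009).

\section{The Duration of the Race on a Star}

In this section $I$ is the center of a star with $m=k+1\geq2$ equal rays and $H$ is one of the leaves. In each \textit{round} every Searcher tries one ray. We write $T$ for the expected number of rounds until the first arrival at $H$. The treasure has value $1$, and if nobody arrives then nobody is paid. As in Alpern and Broom (2026) we put $p^{\ast}=(1-p)/k$ and $q^{\ast}=(1-q)/k$. We also put
\[
G(x)=1-(1-x)^{n},\qquad h(x)=\frac{x}{1-(1-x)^{n-1}},\qquad g(x)=h(x)G(x).
\]
Since $1/h(x)=\sum_{j=0}^{n-2}(1-x)^{j}$, the function $h$ is nondecreasing with $h(0)=1/(n-1)$, and $g$ is strictly increasing with $g(0)=0$.

If everyone tries the treasure ray with probability $x$ per round, the number of rounds is geometric with mean $1/G(x)$. In particular \textit{blind search}, in which rays are chosen uniformly, takes
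\[
T_{0}=1/G(1/m).
\]

We shall need the payoffs when Searcher $j$ tries the treasure ray with probability $z_{j}$ per round. Let $B=\prod_{l}(1-z_{l})$ and $B_{j}=\prod_{l\neq j}(1-z_{l})$. Let $A_{j}$ be the expectation of $1/(1+X)$, where $X$ is the number of rivals of $j$ who succeed in a given round. For $z\neq0$ the expected share $W_{j}$ of Searcher $j$, and its derivative in $z_{j}$, are
\begin{equation}
W_{j}=\frac{z_{j}A_{j}}{1-B},\qquad D_{j}=\frac{A_{j}(1-B_{j})}{(1-B)^{2}}.\label{share}
\end{equation}
With $W_{j}(0)=0$, the share is concave in $z_{j}$. If all the $z_{l}$ equal $x>0$, then $A_{j}=G(x)/(nx)$ and $D_{j}=1/(ng(x))$.

A common trust of $0$ or $1$ is not an equilibrium, since a slight deviation would win the whole treasure whenever it lies on a neglected ray. So the symmetric equilibrium is given by the first order condition $p/g(q)=p^{\ast}/g(q^{\ast})$, that is,
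\begin{equation}
p=\frac{g(q)}{g(q)+kg(q^{\ast})}.\label{AB}
\end{equation}
This is the equilibrium equation in Theorem 1 of Alpern and Broom (2026). Its unique solution $\bar q$ increases strictly and continuously from $1/m$ to $1$ as $p$ does.

\subsection{Expected Search Time is Increasing in Reliability}

Table 1 shows what happens for $n=5$ and $k=3$, the example used by Alpern and Broom. A perfect satnav would of course end the search in one round, but the equilibrium time moves steadily away from this value as $p$ rises.

\begin{table}[h]
\begin{center}
\begin{tabular}{c|ccccc}
$p$ & $1/4$ (blind) & $1/2$ & $2/3$ & $3/4$ & $\rightarrow1$\\\hline
$\bar q$ & $0.25$ & $0.53$ & $0.70$ & $0.78$ & $\rightarrow1$\\
$T$ & $1.31$ & $1.38$ & $1.49$ & $1.55$ & $\rightarrow1.75$
\end{tabular}
\end{center}
\caption{Equilibrium trust and expected number of rounds for $n=5$, $k=3$.}
\end{table}

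This pattern holds for all $n$ and $k$. The proof rests on the following lemma.

\begin{lemma}
For $0<a<1$, the function
\[
M_{a}(x)=\frac{x}{G(x)}\cdot\frac{G(x)-G(a)}{x-a},
\]
extended continuously to $x=a$, is positive and has negative derivative on $(0,1)$.
\end{lemma}

\begin{proof}
With $u=1-x$ and $b=1-a$ we have
\[
M_{a}(x)=\frac{\sum_{j=0}^{n-1}b^{\,n-1-j}u^{j}}{\sum_{j=0}^{n-1}u^{j}}.
\]
This is the mean of $b^{\,n-1-j}$ when $j$ has probability proportional to $u^{j}$. Its derivative with respect to $\ln u$ is the covariance of $j$ and $b^{\,n-1-j}$. The covariance is positive because $b^{\,n-1-j}$ is strictly increasing in $j$.
\end{proof}

\begin{theorem}
Fix $n\geq2$ and $k\geq1$. At the symmetric equilibrium, $T$ is strictly increasing in $p$ for $1/(k+1)<p<1$. It tends to $T_{0}$ as $p\rightarrow1/(k+1)$, and to $1+k/(n-1)$ as $p\rightarrow1$.
\end{theorem}

\begin{proof}
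We regard $T$ as a function of the equilibrium trust $q$. By (\ref{AB}),
\begin{equation}
T(q)=\frac{p}{G(q)}+\frac{1-p}{G(q^{\ast})}=\frac{h(q)+kh(q^{\ast})}{g(q)+kg(q^{\ast})}.\label{Tq}
\end{equation}
The two limits follow on putting $q=1/m$ and $q=1$ in the last expression. Since $\bar q$ increases with $p$, it remains to show that $T'(q_{0})>0$ for each $q_{0}\in(1/m,1)$.

By the first expression in (\ref{Tq}) there is an $a$ with $q_{0}^{\ast}<a<q_{0}$ and $G(a)T(q_{0})=1$. Define
\[
\psi(x)=g(x)-G(a)h(x)=(x-a)R(x),\qquad R(x)=M_{a}(x)\,\frac{g(x)}{x}.
\]
The factor $g(x)/x=1+1/\sum_{j=1}^{n-1}(1-x)^{-j}$ is positive and decreasing, so $R'<0$ by Lemma 1. As $\psi'(x)=R(x)+(x-a)R'(x)$, we obtain
\[
\psi'(q_{0})<R(q_{0})<R(q_{0}^{\ast})<\psi'(q_{0}^{\ast}).
\]
Now (\ref{Tq}) gives, for all $q$,
\[
\psi(q)+k\psi(q^{\ast})=\bigl(g(q)+kg(q^{\ast})\bigr)\bigl(1-G(a)T(q)\bigr).
\]
Differentiate at $q_{0}$, where the last factor vanishes, using $dq^{\ast}/dq=-1/k$. The result is
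\[
\psi'(q_{0})-\psi'(q_{0}^{\ast})=-\bigl(g(q_{0})+kg(q_{0}^{\ast})\bigr)G(a)\,T'(q_{0}).
\]
The left side is negative, so $T'(q_{0})>0$.
\end{proof}

\subsection{Other Prizes and Other Fallible Public Signals Do Not Help}

One might blame Theorem 1 on the special form of the pointer, or on the rule that only the first arrivers are paid. We now relax both. A public signal leaves the Searchers with a common posterior $\pi=(\pi_{1},\ldots,\pi_{m})$ for the treasure ray, and $T$ is computed under $\pi$. Each Searcher chooses any distribution $x$ on the rays and samples from it in every round until he reaches $H$. The $j$th to arrive receives $\beta_{j}$, where
\[
\beta_{1}\geq\beta_{2}\geq\cdots\geq\beta_{n}=0,\qquad\beta_{1}>0.
\]
Ties are broken at random, and a Searcher who never arrives receives nothing. The original game has $\pi=(p,p^{\ast},\ldots,p^{\ast})$ and $\beta=(1,0,\ldots,0)$.

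\begin{theorem}
Suppose that $\pi$ is not uniform and that every $\pi_{i}$ is positive. For every prize schedule $\beta$ there is a symmetric equilibrium $x$, and every symmetric equilibrium has $T>T_{0}$.
\end{theorem}

\begin{proof}
Break ties by subtracting an independent uniform $(0,1)$ variable from each Searcher's arrival round. If he succeeds with probability $r$ per round, his adjusted arrival time has the survival function
\[
S_{r}(j+\theta)=(1-\theta)(1-r)^{j}+\theta(1-r)^{j+1},\qquad j=0,1,\ldots,\quad0\leq\theta\leq1.
\]
If each rival independently comes after him with probability $s$, his expected prize is
\[
\Gamma(s)=\sum_{j=0}^{n-1}\beta_{j+1}\binom{n-1}{j}(1-s)^{j}s^{n-1-j}.
\]
Here $\Gamma(0)=0$, $\Gamma(1)=\beta_{1}$ and $\Gamma'>0$ on $(0,1)$. Hence, when his rivals succeed with probability $z>0$ per round, his expected prize is
\[
V(r,z)=\int_{0}^{1}\Gamma'(s)\left[1-S_{r}\bigl(S_{z}^{-1}(s)\bigr)\right]ds.
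\]
This is continuous and concave in $r$.

For $0<z<1$ let $c(z)$ be $z$ times the derivative $\partial V/\partial r$ at $r=z$. We may differentiate under the integral, since $j(1-r)^{j-1}\leq1/r$. Writing $u=1-z$, we find that $c(z)=\int_{0}^{1}\Gamma'(s)K(z,s)\,ds$, where
\[
K(z,s)=\frac{jzs}{u}+u^{j}-s\qquad\text{for }u^{j+1}\leq s\leq u^{j}.
\]
The formulas for $j$ and $j+1$ agree when $s=u^{j+1}$, so $K$ is continuous in $z$. On each piece,
\[
\frac{\partial K}{\partial z}=\frac{j}{u^{2}}\left(s-u^{j+1}\right)\geq0.
\]
Also $K\rightarrow s\ln(1/s)$ as $z\rightarrow0$, and $K\rightarrow1-s$ as $z\rightarrow1$. Therefore $c$ extends to a positive, continuous and nondecreasing function on $[0,1]$.

At a symmetric equilibrium every $x_{i}$ is positive. Otherwise a Searcher could gain $\pi_{i}\beta_{1}$, at arbitrarily small cost, by moving a little probability to ray $i$. By concavity, a positive vector $x$ is a symmetric equilibrium exactly when the marginal returns $\pi_{i}c(x_{i})/x_{i}$ are all equal, that is, when
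\begin{equation}
\pi_{i}=\mu\,\frac{x_{i}}{c(x_{i})}\quad\text{for all }i\text{ and some }\mu>0.\label{foc}
\end{equation}
A solution exists by Brouwer's theorem, applied to the map of the simplex whose $i$th coordinate is $\pi_{i}c(x_{i})/\sum_{l}\pi_{l}c(x_{l})$.

Finally take any solution of (\ref{foc}) and put $a=1/m$. Since $T=\sum_{i}\pi_{i}/G(x_{i})$,
\[
1-\frac{T}{T_{0}}=\sum_{i}\pi_{i}\,\frac{G(x_{i})-G(a)}{G(x_{i})}=\mu\sum_{i}(x_{i}-a)\frac{M_{a}(x_{i})}{c(x_{i})}.
\]
By Lemma 1 the ratio $M_{a}/c$ is strictly decreasing. The $x_{i}$ are not all equal to $a$, because $\pi$ is not uniform. So the last sum is strictly less than $\sum_{i}(x_{i}-a)M_{a}(a)/c(a)=0$, and $T>T_{0}$.
\end{proof}

The restriction to symmetric equilibria in Theorems 1 and 2 is needed. In the original game with $n=5$, $k=1$ and $p=3/5$, let three Searchers take $q=1$ and two take $q=0$. By switching to trust $r$, one of the three would earn $(3r+2(1-r))/15$ and one of the two would earn $(3r+4(1-r))/20$. So this is an equilibrium, and it has $T=1$. Theorem 4 will show that such divisions of labor disappear when $p$ is close to $1$.

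\subsection{An Almost Perfect Satnav is the Worst Information}

We return to the rule that the first arrivers share the treasure, and ask how slow the race can be made by any kind of information. An \textit{information structure} is a joint distribution of the treasure ray and $n$ signals, one for each Searcher. The signals may be public, private, correlated or of unequal quality. Each Searcher sees his own signal and then chooses, possibly at random, a distribution on the rays to use in every round.

\begin{theorem}
Under every information structure, every Bayesian Nash equilibrium has
\[
T\leq1+\frac{k}{n-1}.
\]
The bound is the best possible, and is approached by the common satnav as $p\rightarrow1$.
\end{theorem}

\begin{proof}
Let $z_{j}$ be the probability that Searcher $j$ assigns to the true ray. The vector $z$ is random, and $T=\E[1/(1-B)]$ in the notation of (\ref{share}).

Let Searcher $j$ deviate by giving weight $1-\delta$ to his chosen distribution and weight $\delta$ to the uniform one. This replaces $z_{j}$ by $z_{j}+\delta(1/m-z_{j})$. By concavity, the change in $W_{j}$ divided by $\delta$ is at least $-1$ and does not decrease as $\delta$ decreases to $0$. Its limit is $(1/m-z_{j})D_{j}$ if $z\neq0$, and $+\infty$ if $z=0$. The deviation is not profitable, so monotone convergence shows that $z\neq0$ almost surely and that $\E[(1-mz_{j})D_{j}]\leq0$. Summing over $j$ gives
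\begin{equation}
\E\Bigl[\sum_{j}(1-z_{j})D_{j}-k\sum_{j}z_{j}D_{j}\Bigr]\leq0.\label{dev}
\end{equation}

We bound the two sums. First, $z_{j}D_{j}=W_{j}(1-B_{j})/(1-B)\leq W_{j}$, so $\sum_{j}z_{j}D_{j}\leq1$. Second, $A_{j}\geq B_{j}$, so $(1-z_{j})A_{j}\geq B$. Moreover $\sum_{j}(1-B_{j})\geq(n-1)(1-B)$, because in any round with a success at least $n-1$ Searchers have a successful rival. Hence
\[
\sum_{j}(1-z_{j})D_{j}\geq\frac{(n-1)B}{1-B}.
\]
So (\ref{dev}) gives $(n-1)(T-1)\leq k$.

At the trust $\bar q$ the marginal returns of all rays are equal, by (\ref{AB}). By concavity it therefore remains an equilibrium when arbitrary distributions on the rays are allowed. Sharpness now follows from Theorem 1.
\end{proof}

\section{The Duration of the Race on a Network}

Now let the network be any finite connected simple graph with $N$ nodes and positive arc lengths, in which each node has a unique shortest path to $H$. Searchers move at unit speed, and the first arrivers share the treasure. A \textit{branch node} is a node $v\neq H$ of degree $k_{v}+1\geq2$. The pointers at branch nodes are independent. At a leaf a Searcher simply turns back, and we regard the leaf as having a correct pointer that is always obeyed.

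We assume that $I$ is a branch node. The shortest path $I=v_{1},\ldots,v_{d},H$ is called the \textit{route}, and its length is denoted by $\mathcal{T}_{\min}$. We write $\mathcal{T}$ for the expected time of the first arrival, and call $\mathcal{T}-\mathcal{T}_{\min}$ the \textit{delay}.

Each Searcher uses one trust $q_{j}\in[0,1]$ at all branch nodes. In a mixed strategy he draws it once, before the race. We put $\varepsilon=1-p$ and call $\eta_{j}=1-q_{j}$ his \textit{distrust}. Throughout this section $n$ and the network are fixed, and implied constants may depend on them.

\medskip
\noindent\textbf{Definition:} Given a configuration $\omega$ of pointers, the \textit{obedient path} from a node is obtained by always following them. A \textit{loop} is a directed cycle of pointers, possibly with just two nodes. The configuration is a \textit{trap} if the obedient path from $I$ never reaches $H$. A trap is \textit{minimal} if no trap has fewer wrong pointers. The probability of a trap is denoted by $\Lambda=\Lambda(p)$.
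\medskip

Traps exist, since $I$ and a neighbor other than $H$ can point at each other. A configuration with $w$ wrong pointers has probability
\begin{equation}
\Pr(\omega)\sim\varepsilon^{w}\prod_{v\text{ wrong}}k_{v}^{-1}\qquad(\varepsilon\rightarrow0).\label{prob}
\end{equation}
So minimal traps account for a fraction $1-O(\varepsilon)$ of $\Lambda$. Every trap has a wrong pointer on the route, so $\Lambda\leq d\varepsilon$.

\subsection{Equilibrium Distrust is Proportional to the Risk of a Trap}

We first describe how Searchers get out of a trap. The next lemma is an instance of the classical exponential law for rare events (Keilson, 1979), and we include its short proof.

\begin{lemma}
Fix a trap with exactly one loop. Let $\ell$ be the length of the loop and $u$ a node on it. Let $\alpha=\alpha(\eta)$ be the probability that a Searcher with distrust $\eta$, starting at $u$, reaches $H$ before returning to $u$. Let $\tau$ be his travel time from $I$ to $H$. As $\eta\downarrow0$, the variable $\alpha\tau/\ell$ converges in distribution to a standard exponential, and $\E\tau\sim\ell/\alpha$. If $n$ Searchers have positive distrusts tending to $0$, with $\E\tau_{j}\sim\E\tau_{1}$ for all $j$, then $\E\min_{j}\tau_{j}\sim\E\tau_{1}/n$.
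\end{lemma}

\begin{proof}
From any node the obedient path meets $u$ or $H$ within $N$ steps. So for $\eta\leq1/2$ the time until the next visit to $\{u,H\}$ has a uniformly bounded second moment. The Searcher reaches $u$ before $H$ with probability $1-O(\eta)$.

From $u$ he makes independent excursions of lengths $Z_{1},Z_{2},\ldots$, each ending at $u$ or at $H$. The index $J$ of the first to end at $H$ is geometric with parameter $\alpha$, where $0<\alpha\leq N\eta$. Since $Z_{1}=\ell$ with probability $1-O(\eta)$, we have $\E|Z_{1}-\ell|\rightarrow0$. By Wald's identity,
\[
\E\sum_{i\leq J}|Z_{i}-\ell|=\frac{\E|Z_{1}-\ell|}{\alpha}=o(1/\alpha).
\]
Taking the excursions to be independent of the initial journey from $I$, we conclude that $\E|\tau-\ell J|=o(1/\alpha)$. The first two claims follow. For the last, the hypothesis gives $\alpha_{j}\sim\alpha_{1}$, and $\min_{j}J_{j}$ is geometric with parameter $1-\prod_{j}(1-\alpha_{j})\sim n\alpha_{1}$.
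\end{proof}

\begin{lemma}
A minimal trap has exactly one loop, and for a suitable node $u$ on it, $\alpha(\eta)/\eta$ has a finite positive limit as $\eta\downarrow0$. In such a trap the expected share of Searcher $j$ is $\eta_{j}/\sum_{l}\eta_{l}+o(1)$, uniformly as $\max_{l}\eta_{l}\rightarrow0$, where $0/0$ is read as $0$.
\end{lemma}

\begin{proof}
Every wrong pointer lies on the obedient path from $I$, since otherwise we could correct it and still have a trap. Every loop contains a wrong pointer, since correct pointers reduce the distance to $H$. So every loop meets the obedient path from $I$, and must be the loop in which that path ends.

Choose a node $u$ on the loop whose pointer is wrong. If this pointer is corrected then, by minimality, the obedient path from $I$ reaches $H$. It still passes through $u$, and does so only once. So in the original trap a Searcher at $u$ can reach $H$ without returning, by disobeying once and obeying thereafter. Thus
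\[
\frac{\eta}{k_{u}}(1-\eta)^{N}\leq\alpha(\eta)\leq N\eta.
\]
As a hitting probability of a finite Markov chain, $\alpha$ is a rational function of $\eta$. Hence $\alpha(\eta)/\eta$ has a finite positive limit.

The last claim is clear if all the distrusts are $0$. Otherwise, take any sequence of distrust vectors with $0<\sigma=\sum_{l}\eta_{l}\rightarrow0$, and pass to a subsequence along which each $\eta_{j}/\sigma$ has a limit $z_{j}$. By Lemma 2 the independent variables $\sigma\tau_{j}$ converge in distribution to exponentials with rates proportional to $z_{j}$, where rate $0$ means the value $\infty$. Their minimum is almost surely attained just once, and is attained by $j$ with probability $z_{j}$.
\end{proof}

So distrust buys tickets in a lottery that is held whenever there is a trap. Its price is the risk of leaving the route when the pointers are right. Balancing the two gives the equilibrium.

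\begin{theorem}
A Nash equilibrium, possibly mixed, exists for all $p<1$ sufficiently close to $1$. For every $\gamma>0$ there is a $p_{\gamma}<1$ such that, if $p_{\gamma}<p<1$, then in every Nash equilibrium the trust of every Searcher almost surely satisfies
\[
\left|\frac{d\,(1-q_{j})}{\Lambda(p)}-\frac{n-1}{n}\right|<\gamma.
\]
\end{theorem}

\begin{proof}
Let $\Delta_{j}$ be the gain to Searcher $j$ from using distrust $\eta_{j}$ instead of $0$, with the other distrusts held fixed. We divide the configurations into three classes.

With probability $p^{d}$ all pointers on the route are correct. Searcher $l$ then goes straight along the route with probability $(1-\eta_{l})^{d}$, and anyone who fails to do so arrives after time $\mathcal{T}_{\min}$. Let $X_{j}$ be the number of rivals of $j$ who go straight in this case. If $j$ goes straight he receives $1/(1+X_{j})$, and if not he receives nothing unless $X_{j}=0$. So his expected loss $C_{j}$ from failing to go straight satisfies
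\[
\frac{\Pr(X_{j}\geq1)}{n}\leq C_{j}\leq\E\frac{1}{1+X_{j}}.
\]
With probability $\Lambda$ there is a trap. Distrust $0$ then earns nothing, and we write $V_{j}\in[0,1]$ for the conditional expected share earned by $\eta_{j}$. The remaining configurations have probability at most $d\varepsilon$. In these the obedient path reaches $H$ within $N$ steps, and $j$ leaves it with probability at most $N\eta_{j}$. Altogether,
\begin{equation}
\Delta_{j}=\Lambda V_{j}-p^{d}\bigl(1-(1-\eta_{j})^{d}\bigr)C_{j}+e_{j},\qquad|e_{j}|\leq dN\varepsilon\eta_{j}.\label{gain}
\end{equation}

\textit{Step 1: distrust is $O(\Lambda)$.} Take any equilibrium. By choosing distrust $0$, each Searcher can secure at least $p^{d}/n$, and Searcher $j$ can secure at least $p^{d}[1/n+(1-1/n)\Pr(X_{j}=0)]$. Here the probability includes the rivals' mixing. The payoffs sum to at most $1$, so $\Pr(X_{j}=0)=O(\varepsilon)$. Averaging (\ref{gain}) over the rivals' strategies now gives, for small $\varepsilon$,
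\begin{equation}
\E\Delta_{j}\leq\Lambda-\frac{\eta_{j}}{2n}\qquad\text{for every }\eta_{j}\in[0,1].\label{crude}
\end{equation}
Hence every best reply has $\eta_{j}\leq2n\Lambda$.

\textit{Step 2: the limit game.} Write $\eta_{j}=y_{j}\Lambda/d$ with $0\leq y_{j}\leq2nd$, and put $Y=\sum_{l}y_{l}$. On this cube $C_{j}=1/n+O(\varepsilon)$. By Lemma 3 and the remark after (\ref{prob}), $V_{j}=y_{j}/Y+o(1)$. So, uniformly on the cube,
\begin{equation}
\frac{\Delta_{j}}{\Lambda}=\frac{y_{j}}{Y}-\frac{y_{j}}{n}+o(1).\label{tullock}
\end{equation}

\textit{Step 3: convergence in probability.} Put $\bar y=(n-1)/n$. No Searcher gains by switching to $\bar y$. Adding these $n$ inequalities, and using (\ref{tullock}) and $\sum_{j}y_{j}/Y\leq1$, we get $\E\Phi(y)\leq o(1)$, where
\[
\Phi(y)=\sum_{j}\frac{\bar y}{\bar y+Y-y_{j}}+\frac{1+Y}{n}-2.
\]
The average over $j$ of $Y-y_{j}$ is $\bar yY$. So Jensen's inequality gives
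\[
\Phi(y)\geq\frac{n}{1+Y}+\frac{1+Y}{n}-2\geq0.
\]
Equality throughout requires that the $y_{j}$ are equal and that $Y=n-1$. Thus $\Phi$ is continuous and nonnegative on the cube, and vanishes only at $(\bar y,\ldots,\bar y)$. It follows that $y$ converges in probability to this point, along any sequence of equilibria with $p\rightarrow1$.

\textit{Step 4: convergence of all best replies.} By Step 3 and (\ref{tullock}), the expected value of $\Delta_{j}/\Lambda$ when $j$ plays $y_{j}=t$ converges, uniformly for $0\leq t\leq2nd$, to
\[
\frac{t}{t+(n-1)\bar y}-\frac{t}{n}.
\]
This function is strictly concave, with its maximum at $t=\bar y$. So all best replies converge uniformly to $\bar y$. An equilibrium strategy is concentrated on best replies, and the second assertion of the theorem follows.

\textit{Step 5: existence.} Restrict each $y_{j}$ to $[1/4,2nd]$. For small $\varepsilon$ the distrusts then lie in a compact subinterval of $(0,1)$. On this interval travel times have uniformly geometric tails, so the payoffs are continuous. A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium (Glicksberg, 1952). Step 3 applies to these restricted equilibria, since it uses only the deviation $\bar y$. The limit in Step 4 then shows that, for small $\varepsilon$, every $t<1/4$ does worse than $\bar y$. Also $\Pr(X_{j}=0)=O(\varepsilon)$ holds directly, so (\ref{crude}) shows that every $t>2nd$ does worse than $0$. Hence the restricted equilibria are equilibria of the full game.
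\end{proof}

On the star $d=1$ and $\Lambda=1-p$, so $1-q\sim(1-1/n)(1-p)$, in agreement with (\ref{AB}). In the rest of this section, limits are taken as $p\rightarrow1$ along an arbitrary choice of Nash equilibria. Since Theorem 4 holds almost surely, we may condition on the trusts that are drawn and treat them as fixed.

\subsection{The Delay Does Not Vanish}

A trap occurs with probability $\Lambda$, and by Theorem 4 it holds the Searchers for a time of order at least $1/\Lambda$. Making traps rarer therefore cannot remove their cost. A Searcher who cared about time would disobey much more often.

\begin{theorem}
At equilibrium, $\liminf_{p\rightarrow1}\mathcal{T}>\mathcal{T}_{\min}$. If some trap has only one wrong pointer, as is always the case when $d\geq2$, then $\mathcal{T}$ stays bounded. In contrast, the expected travel time of a lone Searcher with distrust $\sqrt{1-p}$ tends to $\mathcal{T}_{\min}$.
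\end{theorem}

\begin{proof}
A given minimal trap has probability of order $\Lambda$. By Lemmas 2 and 3 and Theorem 4, the expected time of the first arrival in that trap is of order $1/\Lambda$. Nobody ever arrives before $\mathcal{T}_{\min}$, so the first claim follows.

Next, suppose that in $\omega$ no shortest path to $H$ contains more than $w$ wrong pointers, and that $0<\eta\leq1/2$. From any node a Searcher goes directly to $H$ with probability at least $2^{-N}(\eta/N)^{w}$. Therefore
\begin{equation}
\E_{\omega}\tau=O(\eta^{-w}).\label{upper}
\end{equation}
By (\ref{prob}), a configuration with $w$ wrong pointers thus contributes $O((\varepsilon/\eta)^{w})$ to his expected travel time.

If some trap has one wrong pointer, then $\Lambda$ and the equilibrium distrusts are of order $\varepsilon$, and all the contributions are bounded. When $d\geq2$, such a trap is obtained by making $v_{2}$ point to $v_{1}$. If instead $\eta=\sqrt{\varepsilon}$, the contributions with $w\geq1$ tend to $0$. When $w=0$ the Searcher leaves the route with probability $O(\eta)$, and then needs $O(1)$ further time on average, so this contribution tends to $\mathcal{T}_{\min}$.
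\end{proof}

\subsection{On Trees the Limiting Delay is Exponential in the Depth}

Let the network be a tree, rooted at $H$. We write $u\prec v$ if $u\neq v$ and the path from $u$ to $H$ passes through $v$. In that case $\delta(u,v)$ denotes the number of arcs between $u$ and $v$. Let $\lambda(u)$ be the length of the arc from $u$ to its parent.

\begin{theorem}
On a tree, at equilibrium,
\begin{equation}
\lim_{p\rightarrow1}\mathcal{T}=\mathcal{T}_{\min}+\frac{2}{n}\sum_{i=1}^{d}\sum_{u\prec v_{i}}\lambda(u)\left(\frac{n}{n-1}\right)^{\delta(u,v_{i})}.\label{tree}
\end{equation}
\end{theorem}

\begin{proof}
On a tree any wrong pointer on the route creates a trap. So $\Lambda=1-p^{d}\sim d\varepsilon$, and Theorem 4 gives $\eta_{j}\sim(n-1)\varepsilon/n$.

Fix $\omega$ and one Searcher with distrust $\eta$. For a child $v'$ of $v$, let $\rho(v,v')$ be the probability of moving from $v$ to $v'$, divided by the probability of moving from $v$ to its parent. This ratio is $k_{v}(1-\eta)/\eta$ if $v$ points to $v'$, it is $\eta/(k_{v}(1-\eta))$ if the pointer at $v$ is correct, and it is $1$ otherwise. Conditioning on the first step, as in Alpern (2023), the expected time $t(v)$ from $v$ to its parent satisfies
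\[
t(v)=\lambda(v)+\sum_{v'}\rho(v,v')\bigl(\lambda(v')+t(v')\bigr).
\]
Let $\Pi(v,u)$ be the product of the ratios $\rho$ along the path from $v$ down to $u$. By induction from the leaves,
\begin{equation}
t(v)=\lambda(v)+2\sum_{u\prec v}\lambda(u)\Pi(v,u),\qquad\E_{\omega}\tau=\sum_{i=1}^{d}t(v_{i}).\label{hit}
\end{equation}

The configuration with no wrong pointer contributes $\mathcal{T}_{\min}+o(1)$ to $\mathcal{T}$. Suppose that $\omega$ has $w\geq1$ wrong pointers. Then $\Pi(v_{i},u)=O(\eta^{1-w})$, unless all $w$ of them point along the path from $v_{i}$ down to $u$ and that path has no other arcs. Let $\omega(v_{i},u)$ denote this exceptional configuration, which has $w=\delta(u,v_{i})$. Different pairs $(v_{i},u)$ give different configurations. Since $\min_{j}\tau_{j}\leq\tau_{1}$, each configuration with $w\geq1$ that is not of this form contributes $O(\varepsilon^{w}\eta^{1-w})=O(\varepsilon)$.

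The configuration $\omega(v_{i},u)$ is a trap whose only loop joins $u$ to its parent. By (\ref{hit}), each Searcher has
\[
\E_{\omega}\tau_{j}\sim2\lambda(u)\,\eta_{j}^{-w}\prod_{v\text{ wrong}}k_{v}.
\]
By Lemma 2 the expected time of the first arrival is asymptotic to $1/n$ of this. Multiplying by (\ref{prob}) gives a contribution that tends to $(2/n)\lambda(u)(n/(n-1))^{w}$. Summing over the pairs gives (\ref{tree}).
\end{proof}

On the star with unit rays, (\ref{tree}) equals $1+2k/(n-1)$. This agrees with Theorem 1, since each failed round takes two units of time.

A single blind walker has all the ratios $\rho$ equal to $1$. By (\ref{hit}) his expected time is $\mathcal{T}_{\min}+2\sum_{i}\sum_{u\prec v_{i}}\lambda(u)$. Comparing this with (\ref{tree}) for $n=2$, we see that on every tree the first of two competitors with an almost perfect satnav is, in the limit, no faster than one walker with no satnav. On the line $0,1,\ldots,d+1$ with unit arcs, $I=1$ and $H=d+1$, the competitors need $2^{d+2}-d-4$ steps and the blind walker needs $d^{2}+2d$. For $d=10$ these are the figures quoted in the Introduction.

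\subsection{With One Cycle the Delay Can Tend to Infinity}

If it takes two errors to make a trap, the equilibrium distrust is of order $\varepsilon^{2}$. A further error then costs a factor $\varepsilon$ in probability, but may multiply the escape time by $\varepsilon^{-2}$. To exploit this, take a triangle with nodes $I$, $H$ and $a_{0}$, and attach a dead-end road $a_{0},a_{1},\ldots,a_{L}$. All arcs have unit length. For $L=2$ there are five nodes, and the treasure is one step from the start.

\begin{theorem}
On this network, for fixed $L\geq2$, the equilibrium time satisfies
\[
\mathcal{T}\sim\frac{2}{n}\left(\frac{n}{n-1}\right)^{L}\frac{1}{(1-p)^{L-1}}\qquad(p\rightarrow1).
\]
\end{theorem}

\begin{proof}
Here $d=1$, and there is a trap exactly when the pointers at $I$ and $a_{0}$ are both wrong. So $\Lambda=\varepsilon^{2}$, and Theorem 4 gives $\eta_{j}\sim(n-1)\varepsilon^{2}/n$.

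First suppose that all $L+1$ pointers at branch nodes are wrong. There are two such configurations, each of probability $\varepsilon^{L+1}/2$. In both, formula (\ref{hit}) applied to the road shows that the expected time from $a_{1}$ to $a_{0}$ is asymptotic to $2\eta^{1-L}$.

If $a_{0}$ points to $a_{1}$, the Searcher reaches $a_{0}$ with probability $1-\eta$. An excursion from $a_{0}$ has mean length asymptotic to $2\eta^{1-L}$, and ends at $H$ with probability $(\eta+\eta^{2})/2$. So $\E_{\omega}\tau\sim4\eta^{-L}$ by Wald's identity. The only loop joins $a_{L-1}$ and $a_{L}$. By Lemma 2 the contribution to $\mathcal{T}$ is asymptotic to
\[
\frac{\varepsilon^{L+1}}{2}\cdot\frac{4}{n\eta^{L}}\sim\frac{2}{n}\left(\frac{n}{n-1}\right)^{L}\varepsilon^{1-L}.
\]
If $a_{0}$ points to $I$, the expected number of excursions from $a_{0}$ is $O(1/\eta)$, and each has mean length $O(1+\eta\cdot\eta^{1-L})$. So $\E_{\omega}\tau=O(\eta^{1-L})$, and the contribution is $O(\varepsilon^{3-L})$.

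In the remaining configurations let $w$ be the number of wrong pointers among $a_{0},\ldots,a_{L-1}$. If the pointer at $I$ is correct, the Searcher goes directly to $H$ with probability $1-\eta$, and (\ref{upper}), which holds from any starting node, gives $\E_{\omega}\tau=O(1+\eta^{1-w})$. The contribution is $O(1+\varepsilon^{2-w})$. If the pointer at $I$ is wrong and $1\leq w<L$, then (\ref{upper}) gives a contribution of $O(\varepsilon^{1+w}\eta^{-w})=O(\varepsilon^{1-w})$. If it is wrong and $w=0$, there is no loop and $\E_{\omega}\tau=O(1)$. All these contributions are $O(\varepsilon^{2-L})$, which is negligible.
\end{proof}

By Theorem 5, cooperating Searchers could bring the expected time down to $1+o(1)$ on the same network. So the ratio of the best equilibrium time to the cooperative optimum is unbounded, even with two Searchers and five nodes.

\section{Conclusions}

Alpern and Broom showed that competing Searchers have good reason to trust a faulty satnav slightly more often than it is right. We have measured what this behavior costs the person waiting for the treasure to be found. At the symmetric equilibrium on a star, a fallible satnav is slower on average than none, and it becomes slower as it improves. Prizes by rank cannot make it faster than blind search. On any network with unique shortest paths, Searchers with an almost perfect satnav disobey at a rate proportional to the risk of a trap, and this is too little to make the expected delay vanish.

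Our results for general networks are limits as $p\rightarrow1$ with $n$ and the network fixed. We do not claim that the search time there is monotone in $p$, or that every satnav is worse than none. It would be interesting to find the reliability that a sponsor should choose for a given network when perfection is not available.

The results also depend on the Searchers keeping a fixed trust. Alpern and Broom suggest letting the trust decline during the search. One could then ask how much memory the Searchers need before better directions always shorten the race.

\end{document}
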